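\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,framed}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Annealing on Credit: an Exact Meaning for Entropy Production\\ in Approximate Bayes Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulated Annealing for Approximate Bayes Computations (ABC) needs neither weights nor re-sampling. However, its particles lag behind their target, and its design principle, minimal entropy production, rests on a thermodynamic analogy.
We construct a class of annealing algorithms for which the analogy is a theorem.
A particle that is too far from the data takes on a debt and makes Metropolis steps until the debt is repaid.
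Instead of a cooling schedule, the algorithm uses a lower bound on the equilibrium mean distance to the data, as a function of the inverse tolerance.
For a bounded distance and ergodic reversible kernels, a particle finishes with probability $e^{-\Sigma}$, where the entropy production $\Sigma$ is the area between the bound and the true curve. The particles that finish are independent and follow the ABC posterior {\em exactly}.
If the thermodynamic length $\cL$ is positive and finite and the kernels have spectral gaps, the least product of $\Sigma$ and the mean running time of a finishing particle tends to $\cL^2/2$ as $\Sigma\to0$. The limit is attained at a constant rate of entropy production.
In practice, runs have to be cut off. With a suitable lower bound, a total variation error $\delta$ then costs $\mathcal O((1+I+\cL^2)/\delta)$ simulations per particle, where $e^{-I}$ is the acceptance rate of rejection ABC. No algorithm improves on the term $\cL^2/\delta$ in the worst case, whereas ordinary cooling schedules can need order $\delta^{-2}$ steps.
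Given upper bounds on $I$ and on the action of geometric cooling, a pilot run whose cost does not depend on $\delta$ finds a valid lower bound with high probability.
\end{abstract}

\section{Introduction}

Bayesian inference for a stochastic model asks for samples from the {\em posterior}
$$
f_{post}(\theta|y)\propto f(y|\theta)f(\theta)\,,
$$
where $f(\theta)$ is the prior and $f(y|\theta)$ is the likelihood of the data $y$.
If the model can be simulated but its likelihood cannot be evaluated, {\em Approximate Bayes Computations} (ABC) work with pairs $z=(\theta,x)$ of a parameter and a simulated output, and with the distributions
\begin{equation}\label{pi}
\pi_b(dz)=Z(b)^{-1}e^{-bu(z)}\,\pi_0(dz)\,,\qquad \pi_0(dz)=f(\theta)d\theta\,f(dx|\theta)\,.
\end{equation}
The {\em energy} $u(z)$ measures the distance of $x$ from $y$, and $1/b$ is the {\em tolerance}.
The task is to sample from the ABC posterior $\pi_\beta$, for a given large $\beta$.
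Rejection sampling does this exactly, with $1/Z(\beta)$ simulations per sample.
Markov chains \cite{marjoram} and sequential importance samplers \cite{delmoral} can be much cheaper, but return dependent or weighted samples.

Albert, K\"unsch and Scheidegger \cite{aks} proposed to move an ensemble of unweighted particles with Metropolis kernels for $\pi_b$ while $b$ is raised.
The price is that the particles are never in equilibrium.
Their adaptive schedule is derived from two postulates.
The first, {\em endoreversibility}, says that the particles nevertheless have a law of the form (\ref{pi}).
The second says that wasted computation is measured by {\em entropy production}, which should therefore be minimized. For slow cooling, this leads to a constant production rate.
Both postulates also underlie the recent extension \cite{albert25}, and in both papers they are heuristic.

In linear response theory, the least entropy production in a given time is governed by the {\em thermodynamic length} \cite{salamon}, \cite{sivak}. In our normalization it is
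\begin{equation}\label{length}
\cL=\int_0^\beta\sigma_b\,db\,,
\end{equation}
where $\sigma_b^2$ is the asymptotic variance of the energy along the Markov chain at fixed $b$.
Rigorous error bounds in terms of the corresponding action were given by Guo et al.\ \cite{guo} for Langevin dynamics and by He et al.\ \cite{he} for finite Markov chains.
Even with the best schedule, these bounds need a running time of order $\cL^2/\delta^2$ to guarantee a total variation error $\delta$.
The lag can be compensated with importance weights \cite{neal}, or removed with an auxiliary flow that transports $\pi_b$ exactly, if such a flow is known \cite{escort}.

In this paper, we remove the lag using only the Metropolis kernels and a lower bound $V(b)$ on the mean energy $U(b)=\int u\,d\pi_b$.
Every particle sets its own schedule.
Let
\begin{equation}\label{Sigma}
\Sigma=\int_0^\beta\big(U(b)-V(b)\big)\,db\,,\qquad I=\int_0^\beta U(b)\,db=\ln\frac1{Z(\beta)}\,.
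\end{equation}
For energies in $[0,1]$ and ergodic reversible kernels, we prove the following.
\begin{enumerate}
\item A particle finishes with probability $e^{-\Sigma}$, and given that it finishes, its law is exactly $\pi_\beta$. Thus the first postulate holds without error for the finishing particles. Every finished path has entropy production $\Sigma$, so the second postulate holds literally: entropy production determines the fraction of particles that is wasted (Theorem \ref{ThmExact}).
\item If $0<\cL<\infty$ and the Poisson equations for the energy can be solved in $L^2$, the least product of $\Sigma$ and the mean running time of a finishing particle tends to $\cL^2/2$ as $\Sigma\to0$. A constant entropy production rate attains this limit (Theorem \ref{ThmSharp}).
\item Since we cannot tell which particles will never finish, runs are cut off. For a suitable $V$, an error $\delta$ then costs $\mathcal O((1+I+\cL^2)/\delta)$ simulations per particle (Theorem \ref{ThmCost}). The term $\cL^2/\delta$ is optimal in the worst case among {\em all} simulation-based algorithms (Theorem \ref{ThmLower}).
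\item No normalizing constant has to be known. Given upper bounds on $I$ and on the action $\cA\ge\cL^2$ of geometric cooling, a pilot run finds a valid $V$ with high probability. The cost in 3.\ then holds with these upper bounds in place of $I$ and $\cL^2$ (Theorem \ref{ThmPilot}).
\end{enumerate}

The rule of stopping a stationary process when two additive functionals balance is not new. It goes back to the Skorokhod embedding of Bertoin and Le Jan \cite{bertoin} and to Liggett's extra head scheme \cite{liggett}, and our randomization of the initial debt is that of Last et al.\ \cite{last}.
In these works the two functionals have equal means. We let the means differ and apply the rule infinitesimally along the family (\ref{pi}).
Our path reversal argument follows the pattern of Crooks \cite{crooks}, and the general idea of repairing a rejected sample appears in Fill and Huber \cite{fill}.

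The paper is organized as follows.
Subsect.\ \ref{SectBasic} describes the algorithm, and Subsect.\ \ref{SectExact} determines the law of its output.
Its cost is studied in Subsect.\ \ref{SectCost}, and the adaptive scheme is given in Subsect.\ \ref{SectPilot}.
Sect.\ \ref{SectToys} contains two toy models that yield lower bounds.
Sect.\ \ref{SectApp} treats narrow posteriors under a broad prior, and Sect.\ \ref{SectConcl} concludes.

\section{A class of annealing algorithms without lag}

\subsection{Basic idea}\label{SectBasic}

Let $\pi_0$ be a probability distribution on a standard Borel space, let $u$ be measurable with values in $[0,1]$, and define $\pi_b$ by (\ref{pi}).
In ABC, any distance can be brought into this range by a monotone transformation, as is done in \cite{aks}.
The mean energy $U=-(\ln Z)'$ is non-increasing, and
\begin{equation}\label{tilt}
\pi_{b'}(dz)=\exp\Big(-\int_b^{b'}\big(u(z)-U(c)\big)\,dc\Big)\,\pi_b(dz)\,.
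\end{equation}
We are given Markov kernels $P_b$ that depend measurably on $b\in[0,\beta]$.
In ABC, $P_b$ proposes $\theta'$ from a symmetric jump density $k_b(\theta,\cdot)$, simulates $x'$ from $f(\cdot|\theta')$, and accepts $z'=(\theta',x')$ with probability
\begin{equation}\label{metropolis}
\min\Big(1,\ \frac{f(\theta')}{f(\theta)}\,e^{-b(u(z')-u(z))}\Big)\,.
\end{equation}
One step costs at most one simulation.

Rejection sampling can be viewed as a cooling process: draw $z$ from $\pi_0$, raise $b$ from $0$ to $\beta$, and discard the particle at rate $u(z)$.
We make two changes.
First, we fix a measurable {\em reference curve} $V:[0,\beta]\to[0,1]$ and count only the excess energy
$$
h_b(z)=u(z)-V(b)\,.
$$
The particle is now selected at rate $h_b(z)^+$, where $x^\pm=\max(\pm x,0)$.
Second, a selected particle is not discarded but {\em released}, with a uniformly distributed fraction of its excess energy as a {\em debt}.
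Cooling stops, the particle moves with $P_b$, and the excess energy of each new state is added to the debt.
Once the debt is repaid, the particle is frozen again and cooling resumes.
We call such a sequence of moves an {\em excursion}.
The pseudo-code is given in Table \ref{AlgI}.

\begin{table}[ht]
\begin{framed}
{\bf Input:} A sampler for $\pi_0$, the kernels $P_b$, the final value $\beta$ and the curve $V$.

\smallskip
{\bf Initialization:} Draw $z$ from $\pi_0$. Set $b=0$ and $T=0$.

\smallskip
{\bf Iteration:}
\begin{enumerate}
\item Draw a standard exponential variable $\zeta$. If $\int_b^\beta h_c(z)^+dc\le\zeta$, finish and return $Y=z$.
\item Otherwise, replace $b$ by the smallest $b'$ with $\int_b^{b'}h_c(z)^+dc=\zeta$, and draw the debt $D$ uniformly from $(0,h_b(z))$.
\item While $D>0$: replace $z$ by a draw from $P_b(z,\cdot)$, add $h_b(z)$ to $D$, and add $1$ to $T$. A rejected Metropolis proposal counts as a step.
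\item Go to 1.
\end{enumerate}
\end{framed}
\caption{Algorithm I, for one particle. Different particles are run independently. With a {\em budget} $n$, a particle is abandoned if it needs more than $n$ steps.}
\label{AlgI}
\end{table}

The release rate is at most one, so there are finitely many excursions.
An excursion may last forever, however, and then $T=\infty$.
For $V=0$, no debt is ever repaid and we recover rejection ABC.

\subsection{The law of the finishing particles}\label{SectExact}

We make the following assumptions.
\begin{enumerate}
\item[(A1)] $P_b$ is reversible with respect to $\pi_b$, for all $b$.
\item[(A2)] The stationary chain with kernel $P_b$ and marginal $\pi_b$ is ergodic, for almost all $b$.
\item[(A3)] The {\em margin} $a(b)=U(b)-V(b)$ is non-negative, for almost all $b$.
\end{enumerate}
For the kernels (\ref{metropolis}), (A1) always holds, and (A2) holds if $k_b$ is positive.
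No compactness, smoothness or rate of mixing is required, and the prior may be informative.

\begin{theorem}\label{ThmExact}
If (A1) -- (A3) are satisfied, then
\begin{equation}\label{exact}
\Prob(T<\infty)=e^{-\Sigma}\,,\qquad \Prob(Y\in\cdot\,|\,T<\infty)=\pi_\beta\,.
\end{equation}
Moreover, with $\delta_n=\Prob(T>n\,|\,T<\infty)$,
\begin{equation}\label{domination}
\Prob(Y\in\cdot\,|\,T\le n)\le\frac{\pi_\beta}{1-\delta_n}\,.
\end{equation}
In particular, the law of the particles that finish within the budget $n$ is at total variation distance at most $\delta_n$ from $\pi_\beta$.
\end{theorem}

{\bf Proof:}
We compare Algorithm I with a {\em heating process}. This process starts from $\pi_\beta$, lowers $b$ from $\beta$ to $0$, and uses $-h_b$ in place of $h_b$, both for the releases and for the debt.
Its law is denoted by $\Prob^R$.
We will show that a finished cooling path is a heating path read backwards, and that heating always finishes.

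In the first step we consider a single excursion.
Fix $b$, let $(X_j)$ be the stationary chain with kernel $P_b$, and let $h$ be a function with $|h|\le1$.
Let $\nu^h$ be the product of the law of the chain and Lebesgue measure for a variable $D_0$, restricted to $0<D_0<h(X_0)$. Set
$$
D_{-1}=D_0-h(X_0)\,,\qquad D_j=D_{j-1}+h(X_j)\,,\qquad \tau=\min\{j\ge1:D_j\le0\}\,.
$$
For a particle with law $\pi_b$, the intensity of excursions at $b$ is $\nu^{h_b}$ under cooling and $\nu^{-h_b}$ under heating.
We write $\nu[\,\cdot\,]$ for integrals with respect to a measure $\nu$.

The part of $\nu^h$ with $\tau=j$ is cut out by the conditions
$$
D_{-1}<0\,,\qquad D_0,\dots,D_{j-1}>0\,,\qquad D_j\le0\,.
$$
Put $X_i'=X_{j-i}$ and $D_i'=D_{j-1-i}$. Then $D_i'=D_{i-1}'-h(X_i')$, and the conditions keep their form up to a null set.
By (A1), $(X_0',\dots,X_j')$ has the same law as $(X_0,\dots,X_j)$. For a fixed path, $D_0\mapsto D_0'$ is a translation. Hence
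\begin{equation}\label{reversal}
\text{reading excursions backwards maps }\ \nu^{h}|_{\{\tau<\infty\}}\ \text{ to }\ \nu^{-h}|_{\{\tau<\infty\}}\,.
\end{equation}

A similar change of variables gives the law of $\tau$. Let
$$
M_n(h)=\max_{0\le i\le n}\ \sum_{k=0}^{i-1}h(X_k)\,.
$$
With $H_i=h(X_0')+\dots+h(X_{i-1}')$, we have $D_{j-i}=D_j-H_i$.
The part of $\nu^h$ with $\tau>j$ is cut out by $D_{-1}<0$ and $D_0,\dots,D_j>0$, that is, by
$$
\max_{0\le i\le j}H_i<D_j<H_{j+1}\,.
$$
Integrating over $D_j$ gives $\nu^h(\tau>j)=\E M_{j+1}(h)-\E M_j(h)$, and summing over $j<n$ gives
\begin{equation}\label{maxformula}
\nu^h[\tau\wedge n]=\E M_n(h)\,.
\end{equation}
We divide by $n$ and use the ergodic theorem and bounded convergence. This yields, for every $b$ as in (A2),
\begin{equation}\label{infinite}
\nu^h(\tau=\infty)=\Big(\int h\,d\pi_b\Big)^+\,.
\end{equation}

In the second step we reverse whole paths.
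Write $\nu^{\pm h_b}=\pi_b(dz)N_b^\pm(z,d\omega)$, where $\omega$ is an excursion starting at $z$, and let
$$
W^\pm_{b,b'}(z)=\exp\Big(-\int_b^{b'}h_c(z)^\pm\,dc\Big)
$$
be the probability of staying frozen between $b$ and $b'$, under cooling ($+$) or heating ($-$).
A finished cooling path consists of release points $b_1<\dots<b_J$ and finite excursions $\omega_i$ leading from $z_{i-1}$ to $z_i$. With $b_{J+1}=\beta$, its law is
\begin{equation}\label{pathlaw}
\pi_0(dz_0)\,W^+_{0,b_1}(z_0)\prod_{i=1}^J db_i\,N^+_{b_i}(z_{i-1},d\omega_i)\,W^+_{b_i,b_{i+1}}(z_i)\,.
\end{equation}
Since $u-U(c)=h_c-a(c)$, equation (\ref{tilt}) implies
\begin{equation}\label{frozen}
\pi_b(dz)\,W^+_{b,b'}(z)=e^{-\int_b^{b'}a(c)dc}\,\pi_{b'}(dz)\,W^-_{b,b'}(z)\,.
\end{equation}
We move the equilibrium measure through (\ref{pathlaw}) from left to right, applying (\ref{frozen}) and (\ref{reversal}) in turn.
The result is $e^{-\Sigma}$ times the law of the reversed path under heating:
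\begin{equation}\label{crooks}
\Prob(\text{path}\in\cdot\,,\ T<\infty)=e^{-\Sigma}\,\Prob^R(\text{reversed path}\in\cdot\,,\ T<\infty)\,.
\end{equation}

In the third step we show that heating finishes.
The identity (\ref{crooks}) holds on every interval $[b,\beta]$, with cooling started from $\pi_b$.
Therefore the state of the heated particle on arrival at $b$ has a (possibly defective) law $\rho_b\pi_b$, with
\begin{equation}\label{rho}
\rho_b\le\exp\Big(\int_b^\beta a(c)\,dc\Big)\le e^\Sigma\,.
\end{equation}
Let $\tau_1,\tau_2,\dots$ be the lengths of the heating excursions, and write $\nu_b=\nu^{-h_b}$.
The compensation formula for jump processes gives, for every $\phi\ge0$,
\begin{equation}\label{compensation}
\E^R\sum_i\phi(\tau_i)=\int_0^\beta\nu_b\big[\rho_b(X_0)\phi(\tau)\big]\,db\,.
\end{equation}
By (\ref{infinite}) and (A3), $\nu_b(\tau=\infty)=a(b)^-=0$ for almost all $b$. Hence $\Prob^R(T<\infty)=1$.

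Now (\ref{crooks}) shows that $\Prob(T<\infty)=e^{-\Sigma}$ and that, given $T<\infty$, the cooling path is a reversed heating path.
Its endpoint is the starting point of the latter, which has law $\pi_\beta$.
This proves (\ref{exact}). Conditioning further on $T\le n$ gives (\ref{domination}).
\hfill$\Box$

\medskip
{\bf Remark:}
Entropy production is the logarithmic ratio of the probabilities of a path under a protocol and under its time reverse.
By (\ref{crooks}), the ratio of heating to cooling equals $e^\Sigma$ on {\em every} finished path. This is why no weights are needed.
In particular, $\Sigma$ is the relative entropy of reversed heating with respect to cooling.
(The opposite order, which is used in \cite{aks}, gives infinity here when $\Sigma>0$, because unfinished paths have no reverse.)
The two extremes are rejection ABC, with $V=0$ and $\Sigma=I$, and the reversible process $V=U$, which loses no particle.

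\medskip
{\bf Remark:}
A small violation of (A3) does little harm.
The identities (\ref{crooks}) and (\ref{compensation}) and the first inequality in (\ref{rho}) do not use (A3). They show that the law of a finishing particle is within total variation distance
$$
\Prob^R(T=\infty)\le\exp\Big(\int_0^\beta a^+db\Big)\int_0^\beta a^-db
$$
of $\pi_\beta$.

\subsection{Running time and entropy production}\label{SectCost}

\subsubsection{Heuristics}

Let $\mu_b$ be the spectral measure of $u-U(b)$ for the self-adjoint operator $P_b$ on $L^2(\pi_b)$. We define
\begin{equation}\label{sigma}
\sigma_b^2=\int_{[-1,1]}\frac{1+\lambda}{1-\lambda}\,\mu_b(d\lambda)\in[0,\infty]\,,
\end{equation}
and $\cL$ by (\ref{length}). When $\sigma_b^2$ is finite, it is the limit of $n^{-1}\Var\big(\sum_{k<n}u(X_k)\big)$, see \cite{kipnis}.

A finishing particle takes as long as a heated one.
By (\ref{maxformula}), the time that it spends near $b$ is roughly $db$ times the expected maximum of a walk with drift $-a(b)$ and variance $\sigma_b^2$ per step.
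Kingman's heavy traffic formula for queues \cite{kingman} suggests that this maximum is about $\sigma_b^2/(2a(b))$. So we expect
$$
d\Sigma=a(b)\,db\,,\qquad dT\approx\frac{\sigma_b^2}{2a(b)}\,db\,.
$$
A wide margin wastes particles and a narrow margin wastes time.
The product of the two integrals is smallest when $a(b)$ is proportional to $\sigma_b$. It then equals $\cL^2/2$, and $d\Sigma/dT$ is constant.
We first prove the upper bound up to a constant factor, for all margins, and then the sharp statement for small margins.

\subsubsection{The case of arbitrary margins}

\begin{theorem}\label{ThmCost}
If (A1) -- (A3) are satisfied, then, for every $n\ge1$,
\begin{equation}\label{cost}
n\delta_n\le\E[T\wedge n\,|\,T<\infty]\le e^\Sigma\Big(I+\int_{\{V>0\}}\min\Big(2\sigma_b\sqrt n,\ \frac{6\sigma_b^2}{a(b)}\Big)\,db\Big)\,,
\end{equation}
where the second entry of the minimum is read as $\infty$ if $a(b)=0$.

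In particular, let $0<\cL<\infty$, $a(b)=\min(\sigma_b/\cL,U(b))$ and $0<\delta\le1/2$. Then the budget $n=\lceil3(I+6\cL^2)/\delta\rceil$ gives $\delta_n\le\delta$, and the expected number of simulations per retained particle is at most $6(n+1)$.
\end{theorem}

{\bf Proof:}
The first inequality is Markov's.
Since $T\wedge n\le\sum_i\tau_i\wedge n$, equations (\ref{maxformula}) and (\ref{crooks}) -- (\ref{compensation}) give
$$
\E[T\wedge n\,|\,T<\infty]\le e^\Sigma\int_0^\beta\E M_n(V(b)-u)\,db\,.
$$
The integrand vanishes where $V(b)=0$, and $\int V\,db\le I$. So we fix $b$, drop it from the notation, and show that
\begin{equation}\label{maxbound}
\E M_n(V-u)\le V+\min\big(2\sigma\sqrt n,\ 6\sigma^2/a\big)\,.
\end{equation}
We may assume $\sigma<\infty$. Let $v=U-u$ and $S_j=\frac12\sum_{k=1}^j(v(X_{k-1})+v(X_k))$.
Because $v\le U$, we have, for $i\ge1$,
$$
\sum_{k=0}^{i-1}(V-u(X_k))=S_{i-1}+\tfrac12\big(v(X_0)+v(X_{i-1})\big)-ia\le V+S_{i-1}-(i-1)a\,.
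$$
It remains to bound $m_n=\E\max_{0\le j\le n}(S_j-ja)$.

For this we may assume that $v=(1-P)g$ with $g\in L^2(\pi)$.
Indeed, the functions $(1-P)(1+\eta-P)^{-1}v$ are of this form and have asymptotic variance at most $\sigma^2$. They converge to $v$ in $L^2$ as $\eta\searrow0$, since $\mu$ has no atom at $1$, and $m_n$ is continuous in $v\in L^2$.

We use the forward--backward martingale decomposition of Lyons and Zheng \cite{lyons}.
Fix $N\ge n$, let
$$
A_j=\sum_{k=1}^j\big(g(X_k)-Pg(X_{k-1})\big)\,,
$$
and let $A'_j$ be the same functional of the reversed chain $X_N,\dots,X_0$.
Both are martingales, whose increments have variance $\|g\|^2-\|Pg\|^2=\sigma^2$, and
\begin{equation}\label{LZ}
2(S_t-S_k)=(A_t-A_k)+(A'_{N-k}-A'_{N-t})\,,\qquad 0\le k\le t\le N\,.
\end{equation}
Taking $N=n$ and using $\E A'_n=0$ and Doob's inequality, we obtain
$$
m_n\le\tfrac12\E\max_{j\le n}A_j+\tfrac12\E\max_{j\le n}(-A'_j)\le2\sigma\sqrt n\,.
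$$

For the second bound, let $a>0$, and let $0=\kappa_0<\kappa_1<\dots$ be the times at which $A_t-at/2$ equals its running minimum.
These stopping times divide $\{0,\dots,N\}$ into blocks $\kappa_i\le t<\kappa_{i+1}$.
Let $R_i$ be the maximum of $A_t-A_{\kappa_i}$ over the $i$th block.
Doob's inequality in each block and the orthogonality of martingale increments give $\E\sum_iR_i^2\le4N\sigma^2$.

If $k<t$ and $t$ lies in the $i$th block, then $A_k-ak/2\ge A_{\kappa_i}-a\kappa_i/2$, and therefore
$$
A_t-A_k-a(t-k)\le R_i-\frac a2\big[(t-\kappa_i)+(t-k)\big]\,.
$$
The square bracket is at least $k-\kappa_i+1$ if $k\ge\kappa_i$, and at least $\kappa_i-k$ if $k<\kappa_i$. In both cases it is also at least $t-\kappa_i+1$.
Since $\sum_{j\ge1}(R_i-aj/2)^+\le R_i^2/a$, it follows that
\begin{align*}
\E\sum_{k=0}^N\ \max_{k\le t\le N}\big(A_t-A_k-a(t-k)\big)&\le\frac2a\,\E\sum_iR_i^2\le\frac{8N\sigma^2}a\,,\\
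\E\sum_{t=0}^N\ \max_{0\le k\le t}\big(A_t-A_k-a(t-k)\big)&\le\frac1a\,\E\sum_iR_i^2\le\frac{4N\sigma^2}a\,.
\end{align*}
The same estimates hold for $A'$. We use the first for $A$ and the second for $A'$ in (\ref{LZ}).
By stationarity, this gives $\sum_{k=0}^Nm_{N-k}\le6N\sigma^2/a$.
As $m_j$ is non-decreasing, letting $N\to\infty$ yields $m_n\le6\sigma^2/a$.
This proves (\ref{maxbound}) and (\ref{cost}).

For the special margin, $\Sigma\le1$ and the integral in (\ref{cost}) is at most $6\cL^2$, so $\delta_n\le\delta$.
An attempt uses at most $n+1$ simulations and is retained with probability at least $(1-\delta)/e\ge1/6$.
\hfill$\Box$

\medskip
{\bf Remark:}
For {\em every} curve satisfying (A3), we obtain $\delta_n\le e^\Sigma(I/n+2\cL/\sqrt n)$.
The rate $\cL/\sqrt n$, for which the bounds of \cite{guo} and \cite{he} require a schedule adapted to $\sigma_b$, is thus reached without any knowledge of $\sigma_b$, as long as $\Sigma$ is of order one.

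\subsubsection{The case of small entropy production}

For the sharp constant we need one more assumption.
\begin{enumerate}
\item[(A4)] $0<\cL<\infty$, and for almost all $b$ there is $g_b\in L^2(\pi_b)$ with $(1-P_b)g_b=U(b)-u$.
\end{enumerate}
Such a $g_b$ exists whenever $P_b$ has a spectral gap. No uniformity in $b$ is needed.

By (\ref{crooks}) and (\ref{compensation}),
$$
\E[T\,|\,T<\infty]=\int_0^\beta t(b)\,db\,,\qquad t(b):=\nu_b[\rho_b(X_0)\,\tau]\,.
$$
Here $t(b)\,db$ is the mean number of steps that a finishing particle makes in $db$. Thus $a(b)/t(b)$ is the entropy production rate.

\begin{theorem}\label{ThmSharp}
Assume (A1), (A2) and (A4). Along every sequence of curves that satisfy (A3) and for which $0<\Sigma\to0$,
\begin{equation}\label{tradeoff}
\liminf\ \Sigma\cdot\E[T\,|\,T<\infty]\ \ge\ \frac{\cL^2}2\,.
\end{equation}
For the margins $a(b)=\min(\eta\sigma_b,U(b))$, the product converges to $\cL^2/2$ as $\eta\searrow0$. For these margins, $a(b)/t(b)\sim2\eta^2$ for almost every $b$ with $\sigma_b>0$.
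\end{theorem}

{\bf Proof:}
The main step is the following estimate. If $\Sigma\le1$ and $t(b)<\infty$, then
\begin{equation}\label{wald}
\Big|a(b)\,t(b)-\frac{\sigma_b^2}2\Big|\le C\,(1+\|g_b\|)\sqrt{a(b)+\Sigma}\,,
\end{equation}
where $C$ is a universal constant and the norm is that of $L^2(\pi_b)$.

Again we drop $b$. We take $g$ to be centered, and set $v=U-u$, $h=V-u=v-a$ and $\Phi(z,D)=D+Pg(z)$.
Let $\nu'=\rho(X_0)\,\nu^h$. Its marginal on the path $(X_j)$ is at most $e^\Sigma$ times the stationary law.
Under $\nu'$, the process $\Phi(X_j,D_j)+ja$ is a martingale, with increments $g(X_j)-Pg(X_{j-1})$.
We stop it at $\tau\wedge j$ and let $j\to\infty$.
The contribution of $\Phi$ on $\{\tau>j\}$ vanishes in the limit. For $D_j$ this holds because $0<D_j\le\tau$ there and $\nu'[\tau]<\infty$, and for $Pg(X_j)$ it follows from the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{stopping}
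a\,t=\nu'[\Phi(X_0,D_0)]-\nu'[\Phi(X_\tau,D_\tau)]\,.
\end{equation}

We compare the two terms with integrals against the measures
$$
\lambda_+=\pi(dz)\,1_{\{0<D<h(z)\}}\,dD\,,\qquad\lambda_-=\pi(dz)\,1_{\{h(z)<D<0\}}\,dD\,.
$$
Their total masses are at most one and satisfy $|\lambda_-|=|\lambda_+|+a$.
Since $\sigma^2=\|v+Pg\|^2-\|Pg\|^2$,
\begin{equation}\label{ideal}
\lambda_+[\Phi]-\lambda_-[\Phi]=\int\Big(\frac{h^2}2+h\,Pg\Big)d\pi=\frac{\sigma^2+a^2}2\,.
\end{equation}
Let $\xi=e^\Sigma-1$.
Under $\nu'$, the pair $(X_0,D_0)$ has density $p_+=\rho\le1+\xi$ with respect to $\lambda_+$.
By (\ref{reversal}), the pair $(X_\tau,D_\tau)$ has a density $p_-\le1+\xi$ with respect to $\lambda_-$.
Since heating always finishes, $\int\rho\,d\pi=1$, and so $\int(1-\rho)^+d\pi\le\xi$.
The total mass of $\nu'$ is therefore at least $|\lambda_+|-\xi=|\lambda_-|-a-\xi$. Consequently,
$$
\lambda_\pm\big[|p_\pm-1|\big]=2\lambda_\pm\big[(p_\pm-1)^+\big]+\lambda_\pm[1-p_\pm]\le3\xi+a\,.
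$$
Also $|p_\pm-1|\le2$ and $\lambda_\pm[\Phi^2]\le(1+\|g\|)^2$.
By the Cauchy--Schwarz inequality, (\ref{stopping}) and (\ref{ideal}) differ by at most $2(1+\|g\|)\sqrt{6\xi+2a}$. As $\xi\le2\Sigma$ and $a\le1$, this proves (\ref{wald}).

To prove (\ref{tradeoff}), suppose that the limit inferior is finite. We pass to a subsequence along which it is attained, the mean running times are finite, and $a(b)\to0$ for almost all $b$. The last requirement can be met because $\int a\,db\to0$.
Then $a(b)t(b)\to\sigma_b^2/2$ almost everywhere, by (\ref{wald}).
The Cauchy--Schwarz inequality and Fatou's lemma give
$$
\liminf\int a\,db\int t\,db\ \ge\ \liminf\Big(\int\sqrt{a\,t}\,db\Big)^2\ \ge\ \frac{\cL^2}2\,.
$$

Now let $a(b)=\min(\eta\sigma_b,U(b))$. Since $\cL>0$, we have $U>0$, and so $\Sigma/\eta\to\cL$ by monotone convergence.
Where $a(b)=U(b)$, we have $t(b)=0$. Elsewhere, (\ref{maxformula}) and (\ref{maxbound}) give $\eta\,t(b)\le e^\Sigma(\eta+6\sigma_b)$.
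Together with (\ref{wald}), this shows that $\eta\,t(b)\to\sigma_b/2$ almost everywhere, which gives the claim about $a(b)/t(b)$.
By dominated convergence, $\eta\int t\,db\to\cL/2$.
\hfill$\Box$

\subsection{An adaptive scheme}\label{SectPilot}

Theorem \ref{ThmExact} does not ask for an accurate estimate of $U$. It is enough to stay below $U$ and to lose an area of order one.
Such a curve can be built from the mean fields of a pilot ensemble, which is itself generated with the part of the curve that is already known.
The procedure is given in Table \ref{AlgII}.

We write $\ell=\ln(1+\beta)$ and define the {\em action of geometric cooling} by
$$
\cA=\ell\int_0^\beta(1+b)\,\sigma_b^2\,db\,.
$$
By the Cauchy--Schwarz inequality, $\cA\ge\cL^2$, with equality if $\sigma_b$ is proportional to $1/(1+b)$.

\begin{table}[ht]
\begin{framed}
{\bf Input:} A sampler for $\pi_0$, the kernels $P_b$, the final value $\beta$, an integer $K$, a number $B$ and a level $\alpha\in(0,1)$.

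\smallskip
{\bf Initialization:} Set $b_j=e^{j\ell/K}-1$, $\Delta_j=b_{j+1}-b_j$, $n_0=\lceil48KB\rceil$ and $m=\lceil512K^2\ln(3K/\alpha)\rceil$.

\smallskip
{\bf Iteration:} For $j=0,\dots,K-1$:
\begin{enumerate}
\item Run $m$ new particles with Algorithm I from $0$ to $b_j$, with budget $n_0$.
\item Let $\bar y_j$ be the average of $\Delta_ju\,e^{-\Delta_ju}$ over the particles that finish ($0$ if there are none).
\item Set $V=\Delta_j^{-1}\big(\bar y_j-\frac1{4K}\big)^+$ on $[b_j,b_{j+1})$.
\end{enumerate}
\end{framed}
\caption{Algorithm II, which constructs the reference curve.}
\label{AlgII}
\end{table}

\begin{theorem}\label{ThmPilot}
Assume (A1) and (A2), and let $K\ge3(1+I)^2\ell$ and $B\ge1+I+72\cA$.
Algorithm II uses $\mathcal O(BK^4\ln(3K/\alpha))$ simulations. With probability at least $1-\alpha$, it returns a curve that satisfies (A3) and for which
\begin{equation}\label{pilot}
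\Sigma\le1\,,\qquad\E[T\,|\,T<\infty]\le3B\,.
\end{equation}
Given such a curve and any $0<\delta\le1/2$, Algorithm I with budget $\lceil3B/\delta\rceil$ yields independent particles whose law is at most $\pi_\beta/(1-\delta)$, at an expected cost of $\mathcal O(B/\delta)$ simulations each.
The constants in both $\mathcal O$-terms are universal.
\end{theorem}

{\bf Proof:}
The number of simulations is at most $Km(n_0+1)$, which is of the stated order.
Let $\eta=e^{\ell/K}-1$, so that $\Delta_j=\eta(1+b_j)$. Since $\ell/K\le1/3$,
\begin{equation}\label{eta}
\eta\le\frac{3\ell}{2K}\le\frac1{2(1+I)^2}\,.
\end{equation}
The average $\bar y_j$ estimates
$$
y_j=\int\Delta_ju\,e^{-\Delta_ju}\,d\pi_{b_j}=\Delta_jU(b_{j+1})\,\frac{Z(b_{j+1})}{Z(b_j)}\,.
$$
As $U$ and $Z$ are non-increasing, $y_j\le\Delta_jU(b)$ for all $b\in[b_j,b_{j+1}]$.

We first show that these lower bounds lose little area.
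We have $(1+b)U(b)\le1+I$, because $U\le1$ and $bU(b)\le I$. Hence
$$
Z(b_{j+1})/Z(b_j)\ge1-\Delta_jU(b_j)\ge1-\eta(1+I)\,.
$$
The sum $Q=\sum_{j<K}\Delta_jU(b_{j+1})$ is at most $I$. Since $\Delta_j=\Delta_{j+1}/(1+\eta)$ and $b_1=\eta$,
$$
Q\ge\frac1{1+\eta}\int_{b_1}^\beta U\,db\ge\frac{I-\eta}{1+\eta}\ge I-\eta(1+I)\,.
$$
Together with (\ref{eta}), these estimates give
\begin{equation}\label{area}
\sum_{j<K}\Big(\int_{b_j}^{b_{j+1}}U\,db-y_j\Big)\le I-Q+\eta(1+I)Q\le\eta(1+I)^2\le\frac12\,,
\end{equation}
and every term of the sum is non-negative.

Call stage $j$ {\em good} if $|\bar y_j-y_j|\le1/(8K)$.
On the interval of a good stage, $\Delta_jV\ge y_j-3/(8K)$, and either $V=0$ or $a(b)\ge1/(8K\Delta_j)$.
Suppose that the stages $0,\dots,j-1$ are good.
Then (A3) holds on $[0,b_j]$, and $\int_0^{b_j}a\,db\le\frac12+\frac38$ by (\ref{area}). Furthermore, by (\ref{eta}),
$$
\int_{\{b<b_j:\,V>0\}}\frac{6\sigma_b^2}{a(b)}\,db\le48K\eta\int_0^\beta(1+b)\sigma_b^2\,db\le72\cA\,.
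$$
By Theorem \ref{ThmCost} with $n\to\infty$, (\ref{pilot}) holds for cooling from $0$ to $b_j$.

For $j<K$, we now condition on these stages and bound the probability that stage $j$ is not good.
We have $\delta_{n_0}\le3B/n_0\le1/(16K)$.
So each of the $m$ particles finishes within its budget with probability at least $15/(16e)>1/3$.
By Theorem \ref{ThmExact}, those that do are independent, with a law within $1/(16K)$ of $\pi_{b_j}$ in total variation.
The averaged quantity lies in $[0,1]$, so its mean is within $1/(16K)$ of $y_j$.
We apply Hoeffding's inequality twice.
The probability that fewer than $m/4$ particles finish is at most $e^{-m/72}$.
Given that at least $m/4$ finish, $\bar y_j$ deviates from its mean by more than $1/(16K)$ with probability at most $2e^{-m/(512K^2)}$.
The sum of these two bounds is at most $\alpha/K$.

Thus all stages are good with probability at least $1-\alpha$, and the case $j=K$ gives (A3) and (\ref{pilot}).
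The last assertion follows from Markov's inequality and Theorem \ref{ThmExact}.
\hfill$\Box$

\medskip
{\bf Remark:}
We have not tried to optimize the power of $K$.
What matters here is that the pilot is polynomial in $\ln(1/Z(\beta))$, $\ell$ and $B$, that it is run only once, and that its cost does not depend on $\delta$.
On the event of probability $1-\alpha$, its estimation errors affect the yield and the running time of Algorithm I, but not the law in (\ref{exact}).

\section{Toy examples}\label{SectToys}

Both examples have only two energy levels.
The first shows that no algorithm can improve on the term $\cL^2/\delta$ in Theorem \ref{ThmCost}.
The second shows that ordinary cooling schedules do not reach it.

\subsection{Example 1}

Let the prior be uniform on a circle of length one, and let $k_b\equiv1$.
The simulator returns energy $0$ if $\theta$ lies in an arc $G$ of length $\eta$, and energy $1$ otherwise.
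The position of the arc is unknown. The functions $Z$, $U$ and $\sigma_b$ do not depend on it and may be given to the algorithm.
By an {\em algorithm} we mean here any randomized procedure that calls the simulator at adaptively chosen parameters and then returns a parameter.

\begin{theorem}\label{ThmLower}
Let $\Lambda\ge4$ and $0<\delta\le1/4$. There are $\eta$ and $\beta$ for which $\cL^2\le\Lambda$, $I=\ln(\Lambda/(8\delta))$, and the following holds.
Suppose that, for every position of the arc, the output of an algorithm is within total variation distance $\delta$ of the parameter marginal of $\pi_\beta$.
Then, for some position, its expected number of simulations is at least $\Lambda/(32\delta)-1$.
\end{theorem}

{\bf Proof:}
We have $Z(b)=\eta+(1-\eta)e^{-b}$. The mass $q=\eta/Z(b)$ of the arc under $\pi_b$ satisfies $dq/db=q(1-q)$.
We take $\eta=16\delta^2/\Lambda\le\delta$ and choose $\beta$ such that $q=2\delta$ at $b=\beta$. This gives the value of $I$.
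Under $P_b$, the energy is a two-state Markov chain with transition probabilities $\eta$ and $(1-\eta)e^{-b}$, and hence with second eigenvalue $1-Z(b)$. Therefore
$$
\sigma_b^2\le\frac{2q(1-q)}{Z(b)}=\frac{2q^2(1-q)}\eta\,,\qquad
\cL\le\int_0^{2\delta}\sqrt{\frac2{\eta(1-q)}}\,dq\le\frac{4\delta}{\sqrt\eta}=\sqrt\Lambda\,.
$$

Now place the arc uniformly at random.
Consider a dummy run of the algorithm in which every call is answered with energy $1$. List the parameters that it queries, followed by its output if it stops, and let $N\le\infty$ be the length of the list.
Let $J$ be the index of the first entry in $G$, with $J=\infty$ if there is none.
The true run produces the same list up to index $J$.
Given the dummy run, $J\le j$ has probability at most $j\eta$.

The true output lies in $G$ with probability at least $\delta$, and this requires $J<\infty$. Hence $\delta\le\eta\,\E[N\wedge\eta^{-1}]$.
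The true run makes at least $(J\wedge N)-1$ calls, and
$$
\E[J\wedge N]\ge\E\sum_{j=0}^{N-1}(1-j\eta)^+\ge\frac12\E[N\wedge\eta^{-1}]\ge\frac\delta{2\eta}=\frac\Lambda{32\delta}\,.
$$
The bound holds on average over the position of the arc, and so for at least one position.
\hfill$\Box$

\subsection{Example 2}

Let $0<\delta\le1/20$, $c=10\delta$ and $\beta=1$.
There are two states, with equal prior probabilities and energies $0$ and $c$.
The Metropolis kernel proposes the other state with probability $c^2$.
Its spectral gap is at least $c^2$ and the variance of the energy is at most $c^2/4$. Hence $\cL\le1$ and $I\le1$, and Theorem \ref{ThmCost} reaches the error $\delta$ in $\mathcal O(1/\delta)$ steps.

Now start from the prior and apply the kernels for any fixed sequence $b_1,b_2,\dots$ in $[0,1]$.
This includes schedules in this range that are adapted to the mean fields of an infinite ensemble.
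The probability $p_k$ of the lower state satisfies
$$
p_k-p_{k-1}=c^2\big(1-p_{k-1}-p_{k-1}e^{-b_kc}\big)\,.
$$
By induction, $p_k\ge1/2$, and so each increment is at most $c^3/2$.
The target value is $1/(1+e^{-c})\ge\frac12+2\delta$.
An error of at most $\delta$ therefore takes at least $2\delta/c^3=1/(500\delta^2)$ steps.
This example concerns schedules that keep every particle with equal weight. For weighted schemes we claim only the bound of Theorem \ref{ThmLower}.

\section{Application: a narrow posterior under a broad prior}\label{SectApp}

Annealing is meant for problems in which the data single out a small part of parameter space.
Let the prior be uniform on $[0,1]^d$. Suppose that, for some $\theta_0$, some width $s\in(0,1]$ and some $c\ge1$,
\begin{equation}\label{narrow}
|\theta-\theta_0|\le c\,(s+u^{1/d})\quad\pi_0\text{-a.s.}\,,\qquad t/c\le\pi_0(u\le t)\le c\,t\quad(0<t\le1)\,.
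\end{equation}
For example, this holds for $x=\theta+s\xi$ with bounded noise $\xi$ independent of $\theta$, an interior point $y$, small $s$ and $u=\min(1,|x-y|^d)$.
We use the kernels (\ref{metropolis}) with multivariate Cauchy jumps of scale $r_b=s+(1+b)^{-1/d}$.
Below, $C$ denotes constants that depend only on $c$ and $d$.

The acceptance probability inside the cube is at least $e^{-bu(z')}$, so
$$
P_b(z,dz')\ge Z(b)\,k_b(\theta,\theta')\,\pi_b(dz')\,.
$$
Let $v=U(b)-u$ and $g=(1+\eta-P_b)^{-1}v$, with $\eta>0$.
We write $\langle v,g\rangle=\frac12\iint(v-v')(g-g')\,d\pi_bd\pi_b$, where primes denote evaluation at $z'$. The Cauchy--Schwarz inequality gives
$$
\langle v,g\rangle^2\le\Gamma\,\langle g,(1-P_b)g\rangle\le\Gamma\,\langle v,g\rangle\,,\qquad
\Gamma=\frac12\iint\frac{(u-u')^2}{Z(b)\,k_b(\theta,\theta')}\,d\pi_bd\pi_b\,.
$$
Letting $\eta\searrow0$ and using (\ref{sigma}), we obtain $\sigma_b^2\le2\Gamma$.

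Put $w=(1+b)u$. We split the range of $w$ into unit intervals and use $e^{-w}\le e^{-bu}\le e^{1-w}$ together with (\ref{narrow}).
This shows that $Z(b)$ is of order $1/(1+b)$ and that every moment of $w$ under $\pi_b$ is bounded uniformly in $b$.
Again by (\ref{narrow}),
$$
1/k_b(\theta,\theta')\le C\,r_b^d\,\big(1+w^{1/d}+w'^{1/d}\big)^{d+1}\,.
$$
Therefore
$$
\sigma_b^2\le C\Big(\frac{s^d}{1+b}+\frac1{(1+b)^2}\Big)\,,\qquad
\cL^2\le C(\beta s^d+\ell^2)\,,\qquad\cA\le C\ell\,(\beta s^d+\ell)\,,\qquad I\le\ell+C\,.
$$

Suppose that $c$ and $s$ are known and that $\beta\ge1$. Then Theorem \ref{ThmPilot} applies with $K=\mathcal O(\ell^3)$ and $B=\mathcal O(\ell(\beta s^d+\ell))$.
After the pilot, an independent sample with error $\delta$ costs $\mathcal O(\ell(\beta s^d+\ell)/\delta)$ simulations, whereas rejection needs order $\beta$.
For $\beta\ge s^{-d}$ and fixed $\delta$ and $\alpha$, the gain is the volume ratio $s^{-d}$ up to powers of $\ell$, even if the pilot is included.

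\section{Conclusions}\label{SectConcl}

We have described a class of ABC algorithms that connects rejection sampling with reversible annealing.
As intended in \cite{aks}, the particles are independent and carry no weights.
For ergodic reversible kernels and a reference curve below the mean energy, the particles that finish also have exactly the target law.
Entropy production then appears as a loss of particles instead of a bias.
Under (A4), its trade-off with running time near the reversible limit is given by the thermodynamic length, and a constant production rate is optimal within the class.

Two sources of error remain.
The first is the positive tolerance $1/\beta$, which we have not addressed.
The second is the cut-off: an algorithm with a finite budget is not a perfect sampler.
This error is controlled by (\ref{domination}) and (\ref{cost}), and Theorem \ref{ThmLower} shows that its cost $\cL^2/\delta$ cannot be avoided in general.

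The best reference curve depends on $U$ and $\sigma_b$.
Our adaptive scheme dispenses with both, but it needs upper bounds on $I$ and $\cA$, and its cost is governed by $\cA$ rather than $\cL^2$.
Its constants are crude, and we have not tested it numerically.
We leave open whether an adaptive scheme can attain $\cL^2$ with only logarithmic overhead.

\end{document}
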